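# Two Mistakes per View Can Cost a Third of the Labels: The Limits of Safe Multi-view Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe multi-view clustering asks that a new view never lower the accuracy of a clustering method. We ask for much less: if a method clusters each of two views almost perfectly, can it be guaranteed to cluster them well together? For two clusters, consider any deterministic distance-based method that ignores the order of the samples and the unit of length, and whose decision boundaries are tame. We prove that if it ever splits $n$ samples evenly, then there are two views on each of which it makes at most two mistakes, while on their concatenation it makes at least $n/3$. The constant $1/3$ is optimal, and one mistake per view already forces $n/4-1$. More generally, methods whose two cluster sizes can differ by as little as $g$ can tolerate $t\ge1$ mistakes per view exactly when $t<g/2$. The cause is a topological obstruction to naming clusters consistently. It also affects any order-invariant fusion architecture that can outvote one bad view. Randomization removes it: we give a method whose expected error on a concatenation is at most eight times the sum of its expected errors on the individual views.

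## 1. Introduction

Multi-view datasets grow as new descriptors are collected. Tang and Liu [1] observed that clustering accuracy can fall when this happens. They call a model *safe* if, after a view is added, it performs no worse than on the old data and on the new view alone. Since labels are unavailable, their guarantees concern the clustering loss.

What can be guaranteed about accuracy itself? Requiring safeness for every ground truth is too much, since whenever the two separate outputs differ, either could be the truth. But that objection disappears when the outputs nearly agree. This suggests a minimal requirement: *if the old data and the new view are each clustered almost correctly, then their combination is too.*

Exact $K$-means meets this requirement when there are no mistakes at all, because its cost is additive over views. It can fail completely once each view has one mistake (Section 4). One might hope to repair this with a better loss or with data-dependent weights. We show that the failure does not depend on the loss. It arises because clusters have no names. Exchanging samples one pair at a time turns a balanced partition into itself with its two clusters interchanged. A method meeting the requirement would have to name its clusters consistently along this loop, which is impossible.

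We determine the size of the resulting degradation and the number of mistakes at which it begins (Theorems 1 and 2). We then treat general fusion architectures (Theorem 3), and show that a randomized method escapes (Theorem 4).

## 2. Related Work

**Safeness in Multi-view Clustering.** Tao et al. [2] obtain safe assignments from candidate clusterings, under a condition relating the candidates to the truth. Tang and Liu [1] bound empirical and expected clustering risks. The closest accuracy guarantee is due to Gao, Lubberts and Pensky [3, Theorem 1]. Under balance and consistency assumptions, their estimator of the common refinement of per-view clusterings makes at most the sum of the per-view errors. That estimator combines labels supplied by other methods. We ask whether one method can obey such a bound relative to its own outputs.

**Impossibility and Stability.** Kleinberg [4] proved that three axioms for clustering are incompatible. Ackerman and Moore [5] showed that replication invariance and a three-point rule exclude robustness to small perturbations. Theorem 1 assumes neither property, nor that the method is correct on any input. It also covers methods whose output changes by only a few labels across each decision boundary. The zero-mistake case of our requirement is an analogue of Young's consistency axiom for voting [6].

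**Topological and Algorithmic Ideas.** Obstructions to continuous averaging go back to Eckmann [7] and Chichilnisky [8], and Theorem 3 adapts their style of loop argument. Ellis [9] uses topology to force singularities in statistical procedures. Filling a loop with triangles shorter than the systole is Gromov's idea [10]. Here no continuity is assumed, and the main work is to derive a substitute for it from view increase. Our randomized method combines a random pivot [11] with self-correction in the style of [12].

## 3. Main Results

We first fix notation and definitions, and then state the results. All proofs are in the appendix.

### 3.1. Notations

There are $n\ge6$ samples and $K\ge2$ clusters. A *labeling* is an element of $[K]^n$, or of $\{\pm1\}^n$ when $K=2$. A *partition* is a labeling up to renaming of the labels. Empty clusters are allowed. Let $h$ be the Hamming distance, and let $d(P,Q)$ be the least Hamming distance between labelings of $P$ and $Q$. The accuracy of $P$ against the truth $Y$ is $1-d(P,Y)/n$.

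A view is represented by its vector $x\in\mathbb R^N$ of squared Euclidean distances, where $N=\binom n2$. Concatenating views $x$ and $z$ gives $x+z$. The vectors arising from affinely independent samples form an open convex cone $\mathcal D$. Permutations of the samples act on views, labelings and partitions. A method *recovers* $Y$ if it returns $Y$ on all inputs sufficiently close to the vector that is $0$ within the clusters of $Y$ and $1$ across them.

### 3.2. Definitions

**Definition 1 (Regular Method).** *A map $f$ from $\mathcal D$ to partitions is regular if there is a tie set $Z\subset\mathcal D$ such that:*

1. *$Z$ is closed in $\mathcal D$, nowhere dense, invariant under permutations and positive scaling, and definable in an o-minimal expansion of the real field.*
2. *Outside $Z$, the map $f$ is locally constant, $f(\pi x)=\pi f(x)$ for every permutation $\pi$, and $f(\lambda x)=f(x)$ for every $\lambda>0$.*

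*The outputs of $f$ are its values outside $Z$.*

Definability holds for every set described by a first-order formula in real arithmetic and exponentials [13]. Exact $K$-means and the standard linkage methods are regular. So is the minimizer of any permutation- and scale-invariant loss built from arithmetic, roots, exponentials and medians, provided it is unique on a dense set. The divergence-based loss of [1] has this form when evaluated on hard partitions of the concatenated features with the median bandwidth.

**Definition 2 (Error after View Increase).** *For an integer $t\ge0$, let*

$$A_t(f)=\max\big\{\,d(f(x+z),Y)\;:\;d(f(x),Y)\le t,\ \ d(f(z),Y)\le t\,\big\},$$

*where $Y$ ranges over all partitions and $x,z,x+z\in\mathcal D\setminus Z$.*

Safeness in the sense of [1, Definition 1], for all inputs and truths, would give $A_t\le t$. Since ties are excluded, a lower bound on $A_t$ holds on an open set of pairs of views. It cannot be blamed on tie-breaking.

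**Definition 3 (Size Parameters).** *Over all outputs of $f$ and all pairs of their $K$ clusters, $g(f)$ is the least absolute difference of the two sizes and $\kappa(f)$ is the least sum.*

For $K=2$ we always have $\kappa(f)=n$.

### 3.3. The General Limit on Safeness

**Theorem 1.** *Let $f$ be regular with $\kappa(f)\ge2$. Then*

$$A_t(f)\ \ge\ \kappa(f)/3\qquad\text{for every } t\ge\max\{2,\ g(f)/2\}.$$

*If $g(f)\le2$, then also $A_1(f)\ge\kappa(f)/4-1$. In particular, a regular two-cluster method with a balanced output has $A_2\ge n/3$ and $A_1\ge n/4-1$.*

For two clusters, neither the threshold $g/2$ nor the constant $1/3$ can be improved.

**Theorem 2.** *Let $K=2$.*

*(a) Let $1\le a<n/2$ be an integer and $g=n-2a$. There is a regular method with $g(f)=g$ that recovers every partition whose smaller cluster has between $1$ and $a$ samples, and that satisfies $A_t(f)\le4t$ for all $t<g/2$.*

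*(b) Let $6\mid n$ and $1\le t<n/12$. There is a regular method that recovers every balanced partition and satisfies $A_t(f)\le n/3+19t$.*

Thus, for $g\ge3$, the best attainable error passes from at most $4t$ to at least $n/3$ when $t$ reaches $g/2$.

For $K\ge3$, Theorem 1 is informative when the method avoids tiny clusters. The following bound needs no such condition.

**Proposition 1.** *Let $(K+1)\mid n$ and let $f$ be regular. Place $K+1$ equal groups of samples at the vertices of a regular simplex. Suppose that on all nearby inputs $f$ returns $K$ nonempty clusters and splits no group. Then $A_1(f)\ge n/(K+1)-1$.*

### 3.4. General Fusion Architectures

Now let $F$ be any map from multisets of views to two-cluster partitions. It need not concatenate the views, use distances, or be definable. We only use views with a single feature, written as vectors in $\mathbb R^n$.

**Assumption 1.** *The number $n$ is even, and there are $b\ge3$ and $\eta>0$ such that:*

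1. *$F(\pi\mathcal X)=\pi F(\mathcal X)$ for all permutations $\pi$ and almost every batch $\mathcal X$ of $b$ views.*
2. *If each of $b$ views is within distance $\eta$ of a balanced sign vector, and at least $b-1$ of those vectors define the same partition, then $F$ returns that partition.*

The second condition says that $F$ can outvote one view whose rows have been shuffled.

**Theorem 3.** *Under Assumption 1, there are two batches $\mathcal X,\mathcal X'$ of $b$ views and a truth $Y$ such that $F$ makes at most one mistake on each batch, and at least $n/8-1$ mistakes on their multiset union.*

Some fusion requirement is necessary. A method that clusters only its highest-ranked view, under a fixed ranking of all views, returns on a union one of its two earlier outputs. Theorem 3 shows that this safeness is lost once the method can outvote a bad view.

### 3.5. A Randomized Method

Let $K=2$. Put $H_{uv}=1$ if $u=v$ or if $x_{uv}$ is below the average entry of $x$, and put $H_{uv}=-1$ otherwise. Choose a uniformly random pivot $u\in[n]$. Independently for each sample $v$, choose a uniformly random $w\in[n]$ and set

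$$\hat y_v=\begin{cases}H_{uv}&\text{with probability }1/2,\\ H_{uw}H_{wv}&\text{with probability }1/2.\end{cases}$$

This method is scale-invariant and permutation-equivariant in distribution. It recovers every partition into two nonempty clusters with probability one. Write $\mathcal E(x,Y)=\mathbb E\,d(\hat y,Y)$.

**Theorem 4.** *For every truth $Y$ and all views $x_1,\dots,x_m$,*

$$\mathcal E(x_1+\dots+x_m,\,Y)\ \le\ 8\sum_{j=1}^m\mathcal E(x_j,Y).$$

## 4. An Example

Standard methods can fall all the way to chance level. Let $4\mid n$, and let $y,w$ be orthogonal balanced sign vectors. Obtain $y'$ from $y$ by exchanging two samples with opposite signs in $y$ and equal signs in $w$. Let the truth be $y$ with just one of these two signs flipped. With $c=\sqrt{1+1/n}$, consider the planar views with feature columns $(cy,w)$ and $(cy',w)$.

Exact 2-means maximizes the Rayleigh quotient of the centered Gram matrix over centered cluster indicators. It therefore returns the top eigenvector whenever the top eigenvalue is simple and that eigenvector is a sign vector. So does thresholding the first principal component at zero.

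| Input | Nonzero eigenvalues | Output | Mistakes |
|---|---|---|---|
| First view | $n+1,\ n$ | $y$ | $1$ |
| Second view | $n+1,\ n$ | $y'$ | $1$ |
| Both views | $2n,\ \ 2n-2-\frac4n,\ \ 4+\frac4n$ | $w$ | $n/2-1$ |

These outputs persist under small perturbations. Hence 2-means has $A_0=0$ but $A_1\ge n/2-1$.

## 5. Conclusion

Near-perfect accuracy on each view does not protect a regular method that can return balanced clusters. For two clusters, the unavoidable loss is a third of the labels. Unequal cluster sizes, view selection and randomization each avoid the obstruction.

Our bounds are worst-case, and Theorem 1 uses views with $n-1$ features. They do not contradict the loss guarantees of [1]. The trained network of [1] also lies outside our hypotheses, since it learns features and treats the newest view specially. We have not determined the optimal constant for one mistake, which lies between $1/4$ and $1/3$, or the optimal constants in Theorem 3 and for $K\ge3$.

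## Appendix

### A. Decision Boundaries of a Regular Method

We use two standard facts about o-minimal structures [14, Section 4].

- A nonempty definable set $B$ satisfies $\dim(\overline B\setminus B)<\dim B$.
- A definable set has a finite partition into connected definable $C^1$ submanifolds, called strata, such that a given definable subset is a union of strata and the relative frontier of each stratum is a union of strata of smaller dimension.

Let $J\in\mathbb R^N$ be the all-ones vector. Stratify $\{x\in\mathcal D:\langle J,x\rangle=1\}$ compatibly with $Z$, and take cones to stratify $\mathcal D$. Call the strata of codimension $0$, $1$ and $2$ *chambers*, *walls* and *ridges*. Chambers avoid $Z$, and their union is dense. Each chamber $C$ has a single output $f(C)$, and every output arises in this way.

Let $\mathcal C(x)$ be the set of chambers whose closure contains $x$. It depends only on the stratum of $x$. Two chambers are *adjacent* if their closures share a wall.

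By general position, deleting a closed finite union of $C^1$ submanifolds from a connected open set preserves connectedness if their codimension is at least $2$. It preserves simple connectedness if their codimension is at least $3$. This gives:

- **(G1)** The chambers meeting a connected open subset of $\mathcal D$ form a connected graph under adjacency. In particular, so does each $\mathcal C(x)$.
- **(G2)** The union $\Omega$ of all chambers, walls and ridges is open and simply connected.

Let $\mathcal T$ consist of the identity and all transpositions of samples. Note that $d(P,\tau P)\le2$ for $\tau\in\mathcal T$.

**Lemma 1.** *Let $x$ lie in a wall or ridge $S$, and let $V=(T_xS)^\perp$.*

*(a) For every nonzero $L\in V$, the span of $\{\tau L:\tau\in\mathcal T\}$ has dimension at least $4$.*

*(b) There are $z\in S$ and $\tau\in\mathcal T$ with $\tau z\notin T_xS$.*

*Proof.* (a) Since $S$ is a cone, $x\in T_xS$. Since $\langle J,x\rangle>0$, the vector $L$ is not a multiple of $J$. Hence some row $\ell=(L_{cu})_{u\ne c}$ is nonconstant. For $u,v\ne c$, row $c$ of $L-(uv)L$ equals $(\ell_u-\ell_v)(e_u-e_v)$. The pairs with $\ell_u\ne\ell_v$ form a connected graph on $n-1$ vertices. These rows therefore span a space of dimension $n-2\ge4$.

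(b) Suppose not, and fix a nonzero $L\in V$. Then $\langle\tau L,z\rangle=\langle L,\tau z\rangle=0$ for all $z\in S$ and $\tau\in\mathcal T$. So every $\tau L$ lies in $V$, contradicting (a). ∎

Put $T_0=\min\{A_2,A_1+1\}$.

**Lemma 2.** *(a) Adjacent chambers have outputs within distance $T_0$.*

*(b) If $x$ lies in a ridge, then $\mathcal C(x)$ splits into at most two classes, in each of which all outputs are within $T_0$ of one another.*

*Proof.* Let $x$ lie in a wall or ridge $S$, and take $v=\tau z$ from Lemma 1(b). We first show that if distinct chambers $C,C'\in\mathcal C(x)$ meet a common line parallel to $v$, then $d(f(C),f(C'))\le T_0$.

Exchanging their roles if necessary, we have $u\in C$ and $u+\lambda\tau z\in C'$ with $\lambda>0$. Since $z\in\overline C$, there is $z'\in C$ with $u+\lambda\tau z'\in C'$. The views $u$ and $\lambda\tau z'$ have outputs $P=f(C)$ and $\tau P$, and their concatenation has output $f(C')$. Taking $P$ as the truth gives the bound $A_2$. Taking a truth within distance $1$ of both $P$ and $\tau P$ gives the bound $A_1+1$.

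(a) Near $x$, a wall has two sides, each contained in a chamber. The line $x+\mathbb Rv$ is transverse to the wall, so it meets both sides.

(b) Project linearly onto $\mathbb R^{N-1}$ with kernel $\mathbb Rv$. Since $v\notin T_xS$, a small definable neighborhood of $x$ in $S$ projects to a $C^1$ hypersurface $S'$. Each $C\in\mathcal C(x)$ projects to an open definable set $O_C$ whose closure contains $S'$.

The set $B=\big(\bigcup_C\partial O_C\big)\setminus S'$ has dimension at most $N-2=\dim S'$. Since $\overline B\setminus B$ has smaller dimension, some point of $S'$ lies outside $\overline B$. Choose a neighborhood of this point that avoids $B$ and is cut by $S'$ into two connected sides. Each side is contained in, or disjoint from, each $O_C$. Every $O_C$ contains at least one side, because its closure contains $S'$. Assign $C$ to such a side. Chambers assigned to the same side meet a common line parallel to $v$. ∎

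**Lemma 3.** *If $x$ lies in a ridge $S$, there is a partition $R$ within distance $A_2$ of $f(C)$ for every $C\in\mathcal C(x)$.*

*Proof.* Let $V=(T_xS)^\perp$, a plane. Suppose the planes $\tau V$, for $\tau\in\mathcal T$, pairwise intersect nontrivially. Pairwise meeting lines in projective space are concurrent or coplanar. So either the planes share a nonzero vector $L$, in which case every $\tau L$ lies in $V$, or they lie in a common three-dimensional space. Both alternatives contradict Lemma 1(a).

Hence $\tau V\cap\tau'V=\{0\}$ for some $\tau,\tau'\in\mathcal T$. Equivalently, $\tau T_xS+\tau'T_xS=\mathbb R^N$. The map $(u,u')\mapsto\tau u+\tau'u'$ on $S\times S$ is then a submersion at $(x,x)$. Its image has interior, so it contains a point $\tau u+\tau'u'\notin Z$. Let $R$ be the output at that point.

For any $C\in\mathcal C(x)$, we can move $u$ and $u'$ slightly into $C$ without changing this output. The two views then have outputs $\tau f(C)$ and $\tau'f(C)$. Taking $f(C)$ as the truth gives $d(R,f(C))\le A_2$. ∎

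### B. Proofs of Theorem 1 and Proposition 1

Write $\kappa=\kappa(f)$ and $g=g(f)$, and let $t\ge\max\{1,g/2\}$. If $t\ge2$, set $T=A_t$ and $k=3$. If $t=1$, set $T=A_1+1$ and $k=4$. In both cases $T\ge T_0$. Suppose, for a contradiction, that $kT<\kappa$.

A nontrivial renaming of labels moves at least two clusters. Distinct labelings of an output therefore differ in at least $\kappa$ places, and renaming acts freely on them. This has two consequences.

- **(U)** Two labelings of the same output that are within Hamming distance $kT$ are equal.
- **(Δ)** Let $q,r$ label outputs $Q,R$ with $d(Q,R)\le T$. If $q$ and $r$ are both within $T$ of some labeling, then $h(q,r)\le T$.

For (Δ), choose a labeling $r'$ of $R$ within $T$ of $q$. Then $h(r,r')\le3T$, so $r=r'$ by (U).

We also have $T\ge t$. This is clear for $t=1$. For $t\ge2$, use the same view twice, and form the truth by changing $s=\min\{t,\lfloor\kappa/2\rfloor\}$ labels of its output. The error is exactly $s$, so $T\ge s$. Since $\lfloor\kappa/2\rfloor\ge\kappa/3>T$, we get $s=t$.

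**Step 1: local names.** Call a choice of labelings for the outputs of the chambers in $\mathcal C(x)$ *coherent* if adjacent chambers receive labelings within $T$. We show that one exists for every $x\in\Omega$. This is trivial in a chamber and follows from Lemma 2(a) on a wall.

On a ridge with $t\ge2$, fix a labeling of the partition $R$ from Lemma 3. Give every chamber a labeling within $T$ of it. This choice is coherent by Lemma 2(a) and (Δ).

On a ridge with $t=1$, use the classes of Lemma 2(b). In each class, label one chamber, and give the others labelings within $T$ of it. By (Δ), labelings in the same class are pairwise within $T$. If there are two classes, rename the labels throughout the second so that one adjacent pair across the classes is within $T$. Every pair across the classes is now within $3T$. If such a pair is adjacent, with labelings $q$ and $r$, then some renaming $r'$ of $r$ is within $T$ of $q$. As $h(r,r')\le4T$, (U) gives $r=r'$.

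**Step 2: global names.** By (G1) and (U), a coherent choice is determined by its value on any one chamber. So there are exactly $K!$ coherent choices at $x$, related by renaming. For $x'$ near $x$ we have $\mathcal C(x')\subseteq\mathcal C(x)$, and restriction is a bijection between their coherent choices.

The coherent choices thus form a covering space of $\Omega$. By (G2), it has a section. This assigns to every chamber $C$ a labeling $\ell(C)$ of $f(C)$ such that

$$h(\ell(C),\ell(C'))\le T\quad\text{whenever $C$ and $C'$ are adjacent.}\tag{1}$$

**Step 3: nearby outputs have matching names.** We claim that for any chambers $C,C'$ and any labeling $q$ of $f(C')$,

$$h(\ell(C),q)\le2t\quad\Longrightarrow\quad\ell(C')=q.\tag{2}$$

Choose a labeling $y$ within $t$ of both $\ell(C)$ and $q$. Choose open balls $B\subset C$ and $B'\subset C'$. The set

$$O=\{\lambda u+(1-\lambda)u':u\in B,\ u'\in B',\ 0<\lambda<1\}$$

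is open and connected, and it meets both $C$ and $C'$. By scale invariance and the definition of $A_t$, the output of every chamber meeting $O$ has a labeling within $T$ of $y$.

We have $h(y,\ell(C))\le t\le T$. Suppose that $h(y,\ell(C_1))\le T$, and that $C_2$ is adjacent to $C_1$ and meets $O$. By (1), a labeling of $f(C_2)$ within $T$ of $y$ is within $3T$ of $\ell(C_2)$. By (U), it equals $\ell(C_2)$. So the bound propagates, and (G1) gives $h(y,\ell(C'))\le T$. A final use of (U) proves (2).

**Step 4: contradiction.** Let $\mathcal L$ be the set of all labelings $\ell(C)$. By (2), each output has exactly one labeling in $\mathcal L$. A transposition of samples maps outputs to outputs and changes at most $2\le2t$ labels. So (2) also shows that $\mathcal L$ is closed under all permutations of the samples.

Take $p\in\mathcal L$ with two clusters whose sizes differ by $g$. Let $p'\ne p$ be obtained by exchanging the names of these clusters. Let $\pi$ exchange the samples of the smaller cluster with equally many samples of the larger one. Then $\pi p\in\mathcal L$ and $h(\pi p,p')=g\le2t$. By (2), $p'\in\mathcal L$. Thus one output has two labelings in $\mathcal L$, a contradiction. This proves Theorem 1. ∎

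*Proof of Proposition 1.* Intersect $\mathcal D$ with a small ball around the simplex configuration. The resulting set is open, convex and invariant under permuting the groups. Each output on it merges one pair of groups, and by symmetry every pair occurs. By (G1), two adjacent chambers meeting this set have different outputs. These are at distance at least $n/(K+1)$, and Lemma 2(a) applies. ∎

### C. Proof of Theorem 2

Both constructions make only homogeneous linear comparisons and treat the samples symmetrically. They are regular, with ties contained in finitely many hyperplanes.

**(a)** Score each sample by its row sum $\sum_vx_{uv}$ minus the average row sum. Scores are linear in $x$. Output as one cluster the samples with positive score, keeping only the top $a$ if there are more. On noiseless data with unequal clusters, exactly the smaller cluster has positive scores. This gives the recovery claim and $g(f)=g$.

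Let $B_1,B_2,B$ be the sets selected from $x$, $z$ and $x+z$. Let $Y$ denote a side of the truth with $|B_1\triangle Y|\le t$. Since $|B_1\triangle B_2^c|\ge n-2a>2t$, the second view must satisfy $|B_2\triangle Y|\le t$ for the same side.

Put $I=B_1\cap B_2$ and $U=B_1\cup B_2$. Then $|U\setminus I|\le2t$, and every set between $I$ and $U$ is within $2t$ of $Y$. In $x+z$, the samples of $I$ have positive scores and outrank all samples outside $U$. Unless $I\subseteq B\subseteq U$, one of two cases holds.

- If $I\not\subseteq B$, then $B\subseteq U$ and $|B|=a\ge|I|$. Hence $|U\setminus B|\le2t$.
- If $B\not\subseteq U$, then $I\subseteq B$. Some sample outside $U$ has a positive score in one of the views, so $|U|\ge a\ge|B|$. Hence $|B\setminus I|\le2t$.

In all cases $|B\triangle Y|\le4t$.

**(b)** Let $X$ be a centered feature matrix for $x$. For a balanced sign vector $y$, put $\Pi_y=yy^\top/n$ and

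$$\rho_y(x)=n\,\|(I-\Pi_y)X\|_F^2\big/\|X\|_F^2 .$$

Then $\rho_y(x+z)$ is a convex combination of $\rho_y(x)$ and $\rho_y(z)$. With $\delta=d(y,y')$, the operator norms satisfy $\|\Pi_y+\Pi_{y'}\|=2-2\delta/n$ and $\|\Pi_y-\Pi_{y'}\|^2=1-(1-2\delta/n)^2\le4\delta/n$. These give, respectively,

$$d(y,y')\le\tfrac12(\rho_y+\rho_{y'}),\qquad\rho_{y'}\le2\rho_y+8\,d(y,y').\tag{3}$$

Let $y$ minimize $\rho_y(x)$, with minimum $\rho$. The method has three levels.

- **Level 0** ($\rho\le t$). Output $y$.
- **Level 1** ($t<\rho\le18t$). Take the side of $y$ containing the sample with the largest row sum. Output as one cluster the $n/3$ samples of that side with the largest row sums.
- **Level 2** ($\rho>18t$). Put all samples in one cluster.

The method recovers balanced partitions. Outputs of different levels are at distance at least $n/6>2t$. So two views with at most $t$ mistakes each have the same level. Let $y_1,y_2,y$ be the minimizers for $x$, $z$ and $x+z$.

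If both views have level 2, so does their sum, and the error is at most $t$.

If both have level 0, then $d(y_1,y_2)\le2t$. By (3), $\rho_{y_1}(z)\le18t$, and hence $\rho_{y_1}(x+z)\le18t$. The sum has level 0 or 1, and (3) gives $d(y,y_1)\le18t$. Its output is within $n/6$ of $y$, so the error is at most $n/6+19t$.

If both have level 1, the sum has level 1 or 2. At level 2 its error is at most $n/3+t$. At level 1, we have $\rho_y\le18t$ on one of the views, say $x$, so $d(y,y_1)\le18t$. The selected set is then within $18t$ of a set of size $n/3$ contained in a side of $y_1$. Any two such sets define partitions within $n/3$: on the same side their symmetric difference is at most $n/3$, and on opposite sides it is exactly $2n/3$. The error is therefore at most $n/3+19t$. ∎

### D. Proof of Theorem 3

Let $T$ be the largest error on a union of two batches with at most one mistake each. Put $\Delta=2(T+1)$, and suppose that $4\Delta<n$.

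Fix a balanced sign vector $y$. Split the samples into $m=n/2$ pairs with opposite signs, and let $\tau_i$ exchange pair $i$. For $s\in\{\pm1\}^m$, put $\pi_s=\prod_{i:s_i=-1}\tau_i$. For a sign matrix $S$ with columns $s^1,\dots,s^b\in\{\pm1\}^m$, define

$$\mathcal X(S)=(\pi_{s^1}X_1,\dots,\pi_{s^b}X_b),\qquad G(S)=F(\mathcal X(S)).$$

Here $X_1,\dots,X_b$ are within $\eta$ of $y$, chosen so that these finitely many batches avoid the exceptional null set.

The batches $\mathcal X(S)$ and $\tau_i\mathcal X(S)$ have outputs $G(S)$ and $\tau_iG(S)$, which are both within $1$ of a common truth. The output on their union is therefore within $T+1$ of $G(S)$. As a multiset, this union does not depend on row $i$ of $S$. Hence $d(G(S),G(S'))\le\Delta$ whenever $S$ and $S'$ differ in only one row.

Join such matrices by an edge. Along each edge, a labeling of $G(S)$ determines a unique labeling of $G(S')$ within $\Delta$. Since $4\Delta<n$, transport around a triangle or a square cannot reverse a labeling. The graph is a Cartesian product of complete graphs, so triangles and squares generate all its cycles. Transport is therefore independent of the path.

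Start at the all-plus matrix with the labeling $y$, and travel to the all-minus matrix in two ways.

- Negate one row at a time. All columns stay equal to a common vector $s$, so the output is the partition of $\pi_sy$. Successive vectors $\pi_sy$ differ in $2\le\Delta$ places. Transport ends at $-y$.
- Negate one entry at a time, finishing each column before starting the next. At every stage, at least $b-1$ views are within $\eta$ of $y$ or $-y$. The output never changes, so transport ends at $y$.

This contradiction gives $4\Delta\ge n$, that is, $T\ge n/8-1$. ∎

### E. Proof of Theorem 4

Fix a labeling $y$ of $Y$, and put

$$e(x)=\tfrac1n\,\#\{(u,v)\in[n]^2:H_{uv}\ne y_uy_v\}.$$

Each entry of $H$ is determined by the sign of a linear function of $x$. An entry that is correct in every view is thus correct in their sum, so $e(\sum_jx_j)\le\sum_je(x_j)$. Since $6n/(n-1)\le8$, it suffices to prove

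$$\frac{n-1}{4n}\,e(x)\ \le\ \mathcal E(x,Y)\ \le\ \frac32\,e(x).$$

For the upper bound, compare $\hat y$ with $y_uy$. Averaged over $u,v,w$, the first rule errs with probability $e/n$, and the second with probability at most $2e/n$.

For the lower bound, condition on the pivot $u$ and let $s\in\{\pm1\}$. If $H_{uw}=sy_w$ and $H_{uw}H_{wv}=sy_v$, then $H_{wv}=y_wy_v$. For independent uniform $v,w$, this gives

$$\frac en\ \le\ \Pr[H_{uw}\ne sy_w]+\Pr[H_{uw}H_{wv}\ne sy_v]\ =\ \frac2n\,\mathbb E\,h(\hat y,sy).$$

Let $\xi=h(\hat y,y)$ and $\mu=\mathbb E\xi$. Using both signs $s$, we get $\min\{\mu,n-\mu\}\ge e/2$. Given $u$, the variable $\xi$ is a sum of $n$ independent Bernoulli variables, so $\operatorname{Var}\xi\le\mu(n-\mu)/n$. Therefore

$$\mathbb E\min\{\xi,n-\xi\}\ \ge\ \frac{\mathbb E[\xi(n-\xi)]}{n}\ \ge\ \Big(1-\frac1n\Big)\frac{\mu(n-\mu)}{n}\ \ge\ \frac{n-1}{4n}\,e.$$

Averaging over $u$ completes the proof. ∎
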